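\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\len}{\ell}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Sharp Rate Threshold for\\ Extractive Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines exactly when a summarizer that only deletes symbols can match one that writes freely. With the best possible reader, abstractive summarizers attain the summarizer rate-distortion function of Arda and Yener. We prove that, at every distortion above the minimum, extractive summarizers attain it if and only if it does not exceed a critical rate. This rate depends on the text source but not on the distortion function. For independent letters it is the harmonic mean of the letter probabilities. The result covers positive Markov sources of any order, as well as summaries that must look like natural text. Finally, for i.i.d.\ texts we give convex programs that converge to the extractive limit on both sides of the threshold, and we estimate this limit for large alphabets.
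\end{abstract}

\section{Introduction}

Summarizers come in two kinds. An \emph{abstractive} summarizer writes a new text, whereas an \emph{extractive} summarizer deletes part of the original and keeps the rest in order. Extraction is cheap and easy to audit, and it underlies popular prompt compressors for Large Language Models (LLMs) \cite{llmlingua} as well as schemes in which an LLM restores the deleted text \cite{zou}. A basic question is whether anything is lost by only deleting.

Information theory has provided several benchmarks for summarizers. Arda and Yener \cite{arda} define the summarizer rate-distortion function \(R_S(D)\) as a lower bound on the rate. They argue that summarization should not be confined to pruning, and they leave the naturalness of summaries for future work. Reference \cite{nagle} expresses optimal prompt compression for one fixed LLM as a linear program, and reference \cite{graves} studies summaries that reveal chosen coordinates together with their positions. Closest to our question, reference \cite{tirmazi} constructs a family of queries for which selection needs a logarithmic factor more budget than generation. These works do not characterize the sources and distortion levels at which extraction is optimal.

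Classical probability suggests a candidate answer. A random string is likely to be a subsequence of an \emph{independent} random text if the ratio of their lengths is below a threshold, and unlikely if it is above. This fact is familiar from the study of common subsequences and deletion channels \cite{chvatal,diggavi,jeong}. However, it gives no converse for summarization, because a summary depends on its text. The summarizer sees the whole document before choosing what to keep, and the reader can exploit both the kept letters and the information hidden in their choice. Indeed, at zero distortion extraction can be optimal well above the threshold (Example~\ref{ex:main}).

In this work, we prove that this advantage disappears as soon as any loss is allowed. We first show that \(R_S(D)\) is the exact limit of abstractive summarization with an optimal reader, and we find the corresponding limit for natural summaries. Our main theorem then states that extraction attains these limits if and only if they lie at or below the threshold for independent strings. The converse holds for every reader, every finite distortion function and every positive Markov source of finite order. Its proof shows that an optimal lossy summary must be insensitive to local changes in the document, while a subsequence above the threshold cannot be. Next, we compute the threshold and, building on reference \cite{cuff}, the extractive limit itself. Finally, we show that for large alphabets the loss can be a factor of order \(\log|\mathcal{A}|\), where \(\mathcal A\) is the alphabet.

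\section{Problem Setup}

The alphabet \(\mathcal{A}\) has \(q\ge2\) letters, and logarithms are to base \(q\) unless indicated. We write \(\len(x)\) for the length of a string \(x\), and \(s\preceq x\) if \(s\) is a subsequence of \(x\). Texts belong to a finite set \(\mathcal{T}\) of nonempty strings of length at most \(B\), and each letter occurs in some text. A \emph{document} is a sequence \(T^n=(T_1,\dots,T_n)\), identified with its concatenation when used as a string. We put \(T_i^j=(T_i,\dots,T_j)\), \(L_i=\len(T_i)\) and \(\bar L=\E[L_1]\).

We call a process \emph{regular} if it is a stationary Markov chain of finite order on a finite set, with all transition probabilities positive. The source is a regular process on \(\mathcal{T}\) with law \(\mu\). This includes i.i.d.\ texts as in \cite{arda}. With \(\mathcal{T}=\mathcal{A}\), it also includes the stationary output of any language model with a finite context window and a softmax output layer.

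A finite set \(\mathcal{Y}\) lists the possible readings of a text, such as paraphrases or quantized embeddings. The distortion function is any map \(d:\mathcal{T}\times\mathcal{Y}\to[0,d_{\max}]\). We let \(d(t^n,y^n)=\frac1n\sum_i d(t_i,y_i)\) and \(D_{\min}=\E[\min_y d(T_1,y)]\).

\begin{definition}
A \emph{summarizer} maps \(T^n\), possibly at random, to a string \(S\) in a finite subset of \(\mathcal{A}^*\). It is \emph{extractive} if \(S\preceq T^n\) with probability \(1\). A \emph{reader} is a function \(g\) that outputs \(Y^n=g(S,L^n)\in\mathcal Y^n\). A sequence of summarizers and readers \emph{achieves} \((R,D)\) if
\begin{equation}
\limsup_{n\to\infty}\frac{\E[\len(S)]}{n\bar L}\le R,\quad
\limsup_{n\to\infty}\E[d(T^n,Y^n)]\le D .
\end{equation}
\end{definition}

The reader knows the text lengths, which matches the conditioning in \cite{arda}. The summary is a single string. Boundaries within it, and the positions of its letters in the document, would carry information at no cost, so they are not revealed.

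The next definition is a perception constraint in the spirit of \cite{blau}.

\begin{definition}
A \emph{language} is a regular process on \(\mathcal{A}\). We denote its law by \(\nu\) and its entropy rate by \(h\in(0,1]\). A sequence of summarizers is \emph{\(\nu\)-natural} if
\begin{equation}
\delta_n\coloneqq\sum_k\Pr(\len(S)=k)\,\KL\big(p_{S|\len(S)=k}\,\|\,\nu\big)=o(n),
\end{equation}
where the \(k\)th term uses the marginal of \(\nu\) on \(\mathcal{A}^k\).
\end{definition}

\begin{definition}
\(R_A(D)\) is the infimum of the rates \(R\) such that \((R,D)\) can be achieved, and \(R_E(D)\) is the same infimum over extractive summarizers. Requiring \(\nu\)-naturalness in addition defines \(R_A^\nu(D)\) and \(R_E^\nu(D)\).
\end{definition}

By a diagonal argument, each infimum is attained when it is finite. For the same reason, an achievability proof may leave arbitrarily small slack in the rate, the distortion and \(\delta_n/n\).

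\begin{example}\label{ex:main}
Take the source in Example~1 of \cite{arda}, whose texts are i.i.d.\ and uniform on \(\{\mathtt{0000},\mathtt{0010},\mathtt{0110},\mathtt{0111}\}\). Under the distortion function given there, zero distortion requires the reader to identify the text. This takes two bits per text, so \(R_A(0)=1/2\). The four texts contain \(\mathtt{00}\), \(\mathtt{01}\), \(\mathtt{10}\) and \(\mathtt{11}\), respectively, as subsequences. Hence \(R_E(0)=1/2\) as well. We will see that extraction is strictly suboptimal for small \(D>0\) and becomes optimal again for larger \(D\).
\end{example}

\section{Fundamental Limits of Extractive Summarizers}

We now define the critical rate, identify the abstractive limits, and state when extraction attains them.

The summarizer rate-distortion function is \(R_S(D)=r(D)/\bar L\), where
\begin{equation}\label{eq:r}
r(D)\coloneqq\inf_n\ \min_{\E[d(T^n,Y^n)]\le D}\ \frac1n I(T^n;Y^n\mid L^n).
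\end{equation}
For i.i.d.\ texts the infimum is attained at \(n=1\), which gives the function of \cite{arda}. In general it is a limit, by subadditivity. Thus \(r\) is convex on \([D_{\min},\infty)\), continuous for \(D>D_{\min}\), and strictly decreasing until it reaches zero.

We use the source coding theorem with side information \cite{leiner} in the following form. If \(D>D_{\min}\) and \(r'>r(D)\), there are encoders \(f_n:\mathcal{T}^n\to\{1,\dots,\lceil q^{nr'}\rceil\}\) and decoders of \((f_n(T^n),L^n)\) with expected distortion at most \(D+o(1)\).

Two other standard facts are needed. First, suppose a finite Markov chain has a state that is accessible from all states. Then its time averages deviate from their stationary means by a fixed amount only with exponentially small probability. Second, for laws \(P,Q\) and an event \(F\), data processing gives
\begin{equation}\label{eq:transfer}
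P(F)\log\frac1{Q(F)}\le \KL(P\|Q)+1 .
\end{equation}

Let \(a(x,w)\) be the length of the longest prefix of \(w\) that is a subsequence of \(x\). It is found by the \emph{greedy scan}, which reads \(x\) from left to right and advances in \(w\) whenever it meets the pending letter of \(w\). In particular,
\begin{equation}\label{eq:cocycle}
a(xx',w)=a(x,w)+a(x',w'),
\end{equation}
where \(w'\) is \(w\) without its first \(a(x,w)\) letters.

\begin{lemma}\label{lem:speed}
Let \(T\sim\mu\) and \(V\sim\nu\) be independent. There is a constant \(v>0\) such that, for each \(\epsilon>0\), some \(c>0\) and all large \(k\),
\begin{equation}\label{eq:speed}
\Pr\big(|a(T^k,V)-vk|>\epsilon k\big)\le q^{-ck}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let \(\tau\ge1\) bound the orders of both chains, extend them to negative times, and put \(J_i=a(T^i,V_1^\infty)\). The first \(i\) steps of the scan inspect \(V\) only up to position \(J_i+1\). Hence
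\begin{equation}\label{eq:chain}
\big(T_{i-\tau+1}^{i},\ V_{J_i-\tau+2}^{J_i+1},\ J_i-J_{i-1}\big)
\end{equation}
is a finite Markov chain. Fix a text \(t\) and a letter \(x\) that occurs in it \(m\ge1\) times. From any state, the following has positive probability: \(V\) continues with a long run of \(x\), the next text contains the pending letter, and the \(\tau\) texts after it equal \(t\). So the state \((t\cdots t,\,x\cdots x,\,m)\) is accessible from all states. The claim follows, with \(v\) the stationary mean of \(J_i-J_{i-1}\).
\end{IEEEproof}

\begin{definition}
The \emph{critical rate} for the language \(\nu\) is \(R_c^\nu\coloneqq v/\bar L\). We write \(R_c\) when \(\nu\) is i.i.d.\ and uniform.
\end{definition}

Given \(\epsilon>0\), call \(s\) \emph{typical} if \(|\log\nu(s)+h\len(s)|\le\epsilon\len(s)\).

\begin{lemma}\label{lem:label}
Let \(0<r'<\kappa h\). For large \(n\), the typical strings of length \(k=\lfloor\kappa n\rfloor\) can be labeled by \(\{1,\dots,\lceil q^{nr'}\rceil\}\) so that every label is used. If \(\kappa<v\), this can be done so that, with probability tending to \(1\), every label is carried by a subsequence of \(T^n\).
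\end{lemma}

\begin{IEEEproof}
We may decrease \(\epsilon\) so that \(r'<\kappa(h-\epsilon)\). The first claim follows by counting typical strings. If \(\kappa<v\), then by Lemma~\ref{lem:speed} an independent \(V^k\sim\nu\) is a typical subsequence of \(T^n\) with probability tending to \(1\). By Markov's inequality, with probability tending to \(1\) the typical subsequences of \(T^n\) of length \(k\) have \(\nu\)-mass at least \(\frac12\). They then number at least \(\frac12q^{k(h-\epsilon)}\), which is exponentially more than the number of labels. So if labels are assigned independently and uniformly, all of them appear on these subsequences with probability tending to \(1\). Some fixed labeling does at least as well.
\end{IEEEproof}

\begin{lemma}\label{lem:abs}
For \(D>D_{\min}\), we have \(R_A(D)=R_S(D)\) and \(R_A^\nu(D)=R_S(D)/h\). If \(R_S(D)/h\le R_c^\nu\), then also \(R_E^\nu(D)=R_S(D)/h\).
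\end{lemma}

\begin{IEEEproof}
A sequence that achieves \((R,D)\) has \(H(\len(S))=\mathcal{O}(\log n)\). Therefore
\begin{align}
nr(D)-o(n)&\le I(T^n;S|L^n)\le H(S|L^n)\le H(S)\notag\\
&=\E[-\log\nu(S)]-\delta_n+\mathcal{O}(\log n).\label{eq:conv}
\end{align}
For uniform \(\nu\) we have \(-\log\nu(S)=\len(S)\), so \(R\ge R_S(D)\). For general \(\nu\), the atypical strings of length \(k\) have \(\nu\)-mass exponentially small in \(k\). Applying \eqref{eq:transfer} for each \(k\) gives \(\E[\len(S);\,S\text{ atypical}]=\mathcal{O}(\delta_n+1)\). Since \(-\log\nu(s)=\mathcal{O}(\len(s))\) and \(\epsilon\) is arbitrary, a natural sequence satisfies
\begin{equation}\label{eq:nat}
\E[-\log\nu(S)]\le h\,\E[\len(S)]+o(n),
\end{equation}
and so \(R\ge R_S(D)/h\).

For achievability, take \(D'>D\) and \(r(D')<r'<\kappa h\), and let \(f_n\) be a source encoder for \((r',D')\). Output a typical string whose label in Lemma~\ref{lem:label} is \(f_n(T^n)\), and let the reader decode the label. If \(r(D)/h\le v\), then \(r(D')/h<v\), so we can take \(\kappa<v\). In that case choose the string among the subsequences of \(T^n\), and output the empty string in the rare event that this fails. The scheme achieves \((\kappa/\bar L,D')\), and \eqref{eq:conv} gives \(\delta_n/n\le\kappa(h+\epsilon)-r(D')+o(1)\). Now let \(\epsilon\to0\), \(\kappa\to r(D')/h\) and \(D'\to D\). Uniform \(\nu\) gives the statement about \(R_A\).
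\end{IEEEproof}

Our main result is that the condition in Lemma~\ref{lem:abs} is also necessary.

\begin{theorem}\label{thm:main}
For every regular source, every distortion function and every \(D>D_{\min}\),
\begin{equation}\label{eq:mainA}
R_E(D)=R_A(D)\iff R_S(D)\le R_c .
\end{equation}
Moreover, for every language \(\nu\),
\begin{equation}\label{eq:mainB}
R_E^\nu(D)=R_A^\nu(D)\iff R_S(D)/h\le R_c^\nu .
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof Sketch]
Suppose that extraction is optimal above the critical rate. The greedy scan of the document then runs through the summary at more than \(v\) letters per text.

First, optimality makes the document \emph{stable} given its summary. Any random procedure that changes \(m\) texts, keeping their lengths, raises the conditional entropy by at most \(c_0m+o(n)\).

Second, there is a fixed block \(u\) of \(K\) texts that can derail the scan. If \(u\) overwrites part of the document, then with positive probability the scan falls behind and stays slow. The reason is that a delayed scan compares future texts with summary letters that were taken from past texts. It can be fast at scale \(2^j\) only if past and future share information of order \(2^j\). These normalized informations are summable over \(j\).

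Third, we divide the document into long frames, and in each frame we write \(u\) at one of \(G\) sites chosen at random. Someone who holds the summary can often find the site by watching where the scan slows down. Each frame thus gains conditional entropy of order \(\log G\) from only \(K\) changes. For large \(G\) this contradicts stability. Appendix~\ref{app:main} gives the full proof.
\end{IEEEproof}

\begin{remark}
The hypothesis \(D>D_{\min}\) cannot be dropped, as Example~\ref{ex:main} will show. Nor can the finiteness of \(d\). For fair bits, with cost \(1\) for an erasure and \(\infty\) for an error, truncation attains \(R_S(D)=1-D\) at every rate.
\end{remark}

\section{Computing \(R_c\) and \(R_E(D)\)}

The critical rate is a stationary mean of the chain \eqref{eq:chain}, so it is found by solving one linear system. For independent letters it has a closed form.

\begin{lemma}\label{lem:formula}
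For every source, \(R_c^\nu\le e\,q^{-h}\). If the texts are i.i.d.\ letters with pmf \(p\), then
\begin{equation}
R_c^\nu=\Big(\sum_{x\in\mathcal{A}}\frac{\nu(x)}{p(x)}\Big)^{-1},\qquad
R_c=\frac{q}{\sum_{x\in\mathcal{A}}1/p(x)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
A string of length \(m\) has at most \((em/k)^k\) subsequences of length \(k\). Comparing this with the count in the proof of Lemma~\ref{lem:label}, where \(m=n\bar L+o(n)\) with high probability, gives \(q^{h}\le e\bar L/\kappa\) for all \(\kappa<v\). For i.i.d.\ letters, given \(V\), the waiting times for \(V_1,V_2,\dots\) are independent and geometric with means \(1/p(V_j)\). The formula follows from the law of large numbers.
\end{IEEEproof}

For fair bits under Hamming distortion, extraction is therefore optimal at \(D>0\) exactly when \(R_S(D)\le1/2\), that is, when \(D\ge0.1100\ldots\) For the alphabet of about \(30{,}000\) tokens used in \cite{arda}, every regular source has \(R_c<10^{-4}\). The rates tested there lie roughly between \(0.01\) and \(0.5\), far above the threshold.

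\smallskip
\emph{Example \ref{ex:main} (continued):}
Let \(\nu\) be uniform, and let \(z\) be the probability that the pending letter is \(\mathtt0\). Reading \(\mathtt0\) gives a match with probability \(z\) and changes \(z\) to \(z/2\). Reading \(\mathtt1\) gives a match with probability \(1-z\) and changes \(z\) to \((1+z)/2\). Averaged over the four texts, one text yields \(\frac{11}8+\frac{15}{16}z\) matches and changes \(z\) to \(\frac38+\frac z{16}\). The fixed point is \(z=\frac25\), so \(v=\frac74\) and \(R_c=\frac7{16}\). Extraction is thus optimal at rate \(\frac12\) and at rates up to \(\frac7{16}\), but at no rate in between.
\smallskip

Above the threshold, \(R_E(D)\) is a new function. For i.i.d.\ texts and \(k\ge1\), define
\begin{equation}\label{eq:program}
\begin{aligned}
R_k(D)\coloneqq\min_{p_{W,Y^k|T^k}}\ &\frac{\E[\len(W)]}{k\bar L}\\
\textrm{s.t.}\quad &W\preceq T^k,\quad \E[d(T^k,Y^k)]\le D,\\
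&I(T^k;W,Y^k|L^k)\le H(W|L^k).
\end{aligned}
\end{equation}
The last constraint is the implicit communication condition of Cuff and Zhao \cite{cuff}. Its left side is convex in the kernel and its right side is concave, so \eqref{eq:program} is a finite convex program.

\begin{theorem}\label{thm:program}
For i.i.d.\ texts and \(D>D_{\min}\), we have \(R_k(D)\le R_E(D)\) for every \(k\), and
\begin{equation}
R_E(D)=R_k(D)+\mathcal{O}\Big(\frac{\log k}{k}\Big)\quad\text{as }k\to\infty .
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:program}.
\end{IEEEproof}

Together with Theorem~\ref{thm:main}, this shows that whenever \(R_S(D)>R_c\), some finite program certifies a positive gap between extraction and abstraction.

\section{Approximating \(R_E(D)\) for Large Alphabets}

When letters rarely repeat, an extractive summary is worth about as much as the choice of which positions to keep. Let \(H_b\) denote the binary entropy function, to base \(q\).

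\begin{theorem}\label{thm:large}
Let the texts be i.i.d.\ letters with pmf \(p\), and let \(D>D_{\min}\) and \(0<R\le1/2\).
\begin{enumerate}
\item If \(R_E(D)\le R\), then \(R_S(D+d_{\max}R)\le H_b(R)\).
\item For each \(\theta\in(0,1)\) there is a \(\gamma>0\), depending only on \(R\) and \(\theta\), such that \(\sum_xp(x)^2\le\gamma\) and \(R_S(D)\le\theta H_b(R)\) imply \(R_E(D)\le R\).
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:large}.
\end{IEEEproof}

For instance, let the letters be uniform on \(\{1,\dots,q\}\) with \(q\) even, and ask the reader to recover their parities with error rate \(D=0.11\). Then \(R_A(D)\approx0.5/\log_2q\). Theorem~\ref{thm:large} gives \(0.06\le R_E(D)\le0.12\) for all large \(q\), so extraction loses a factor of order \(\log_2q\).

\section{Conclusion}

We have shown that extraction is optimal for lossy summarization exactly up to a critical rate, which is set by the source and the language of the summary. Below this rate, attaining the limit may need a specially designed reader. Above it, no reader suffices. The proof of Theorem~\ref{thm:main} does not quantify the gap just above the threshold, and finding its order there remains open.

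\clearpage
\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemma~\ref{lem:abs} gives the implications from right to left, using uniform \(\nu\) for \eqref{eq:mainA}. By \eqref{eq:conv}, any sequence that achieves \((R_S(D),D)\) is natural for uniform \(\nu\). It therefore remains to prove the forward implication in \eqref{eq:mainB}.

Suppose, for a contradiction, that a \(\nu\)-natural extractive sequence achieves \((R_S(D)/h,D)\) and that \(r(D)/h>v\). Then \eqref{eq:conv} and \eqref{eq:nat} are tight up to \(o(n)\), so
\begin{gather}
I(T^n;S|L^n)=nr(D)+o(n),\quad I(S;L^n)=o(n),\label{eq:tight}\\
\E[\len(S)]/n\to r(D)/h>v.\label{eq:fast}
\end{gather}

Extend \(S\) to a string \(V\) of length \(Bn\) by drawing further letters from \(\nu(\cdot|S)\), independently of \(T^n\) given \(S\). Convexity of divergence gives \(\KL(p_V\|\nu)\le\delta_n\). Hence
\begin{equation}\label{eq:indep}
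\KL(p_{L^n,V}\,\|\,p_{L^n}\times\nu)\le I(S;L^n)+\delta_n=o(n).
\end{equation}
By \eqref{eq:transfer}, an event about \((L^n,V)\) that is exponentially unlikely under \(p_{L^n}\times\nu\) has probability \(o(1)\).

We use two immediate properties of a regular process. Changing one symbol of a block changes the logarithm of its probability by at most a constant. Also, the conditional probability of a block given earlier symbols is at most a constant \(C\) times its unconditional probability.

\subsection{Optimal Summaries Are Stable}

Good source codes are known to imitate the optimal test channel \cite{weissman}. The version we need follows from one step of Blahut's iteration \cite{blahut}.

\begin{lemma}\label{lem:stable}
There is a constant \(c_0\) with the following property. Let \(\tilde T^n\) be jointly distributed with \((T^n,S,V)\), have text lengths \(L^n\), and differ from \(T^n\) in at most \(m\) texts. Then
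\begin{equation}
H(\tilde T^n|V,L^n)\le H(T^n|V,L^n)+c_0m+o(n),
\end{equation}
where the last term does not depend on \(\tilde T^n\) or \(m\).
\end{lemma}

\begin{IEEEproof}
Since \(r\) is convex and \(D>D_{\min}\), there is a finite \(\beta\ge0\) with \(r(D')+\beta D'\ge r(D)+\beta D\) for all \(D'\ge D_{\min}\). For a document \(t\) with length vector \(l\), put \(\phi(t,s)=n\,d(t,g(s,l))\) and
\begin{equation}
Q(t,s)=\frac{\mu(t)\,p(s|l)\,q^{-\beta\phi(t,s)}}{\zeta(t)},
\end{equation}
where \(\zeta(t)=\sum_s p(s|l)q^{-\beta\phi(t,s)}\). The first marginal of \(Q\) is \(\mu\). Thus \eqref{eq:r} gives
\begin{align}
n(r(D)+\beta D)&\le I_Q(T^n;S|L^n)+\beta\E_Q[\phi]\notag\\
&\le\E_Q\Big[\log\frac{Q(S|T^n)}{p(S|L^n)}+\beta\phi\Big]\notag\\
&=-\E[\log\zeta(T^n)].
\end{align}
Let \(P\) be the true law of \((T^n,S)\). By \eqref{eq:tight} and the distortion constraint,
\begin{align}
\KL(P\|Q)&=I(T^n;S|L^n)+\beta\E[\phi]+\E[\log\zeta(T^n)]\notag\\
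&=o(n).
\end{align}

Now replace one text of \(t\) by another of the same length. This changes \(\log\mu(t)\) by at most a constant, and it changes each of \(\beta\phi(t,s)\) and \(\log\zeta(t)\) by at most \(\beta d_{\max}\). So \(\log Q(t|s,l)\) changes by at most a constant \(c_0\), and
\begin{align}
H(\tilde T^n|S,L^n)&\le\E[-\log Q(\tilde T^n|S,L^n)]\notag\\
&\le\E[-\log Q(T^n|S,L^n)]+c_0m\notag\\
&\le H(T^n|S,L^n)+\KL(P\|Q)+c_0m.
\end{align}
Finally, \(V\) and \(\len(S)\) determine \(S\), so \(H(\tilde T^n|V,L^n)\le H(\tilde T^n|S,L^n)+\log(Bn+1)\). Data processing gives \(H(T^n|S,L^n)\le H(T^n|V,L^n)\).
\end{IEEEproof}

\subsection{A Stationary Limit of the Scan}

Let \(J_i=a(T^i,V)\), and let \(W_i=V_{J_{i-1}+1}^{J_i}\) be the possibly empty piece of \(V\) matched inside \(T_i\). Since \(S\preceq T^n\), we have \(J_n\ge\len(S)\).

The pairs \(Z_i=(T_i,W_i)\) take values in a finite set that does not depend on \(n\). Shift \(Z_1,\dots,Z_n\) by a uniformly random index, and pass to a subsequence of \(n\) along which all finite-dimensional laws converge. The limit is a stationary process \((Z_i)_{i\in\mathbb Z}\), whose law and expectation we denote by \(\mathbb P_*\) and \(\E_*\). Thus, if an event \(A\) depends on finitely many coordinates and \(A(i)\) is its shift by \(i\), then
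\begin{equation}\label{eq:limit}
\frac1n\sum_i\Pr(A(i))\to\mathbb P_*(A).
\end{equation}
The sum is over the shifts that fit inside \(\{1,\dots,n\}\). In the limit we also write \(J_k=\len(W_1\cdots W_k)\). We say that \(u\in\mathcal{T}^K\) \emph{fits} if its text lengths are \(L_1,\dots,L_K\).

\begin{lemma}\label{lem:limit}
The limit has the following properties.
\begin{enumerate}
\item[(a)] The texts have law \(\mu\), and \(\E_*[\len(W_0)]>v\).
\item[(b)] Fix \(k\), a position \(m\) and a string \(w\). The event that \(W_0\) is nonempty and \(w\) occurs as a contiguous substring of \(W_1\cdots W_k\), starting at position \(m\), has probability at most \(B\nu(w)\).
\item[(c)] Fix \(\epsilon>0\). Let \(U_K\) be the event that every \(u\in\mathcal{T}^K\) that fits has \(a(u,W_1\cdots W_K)>(v+\epsilon)K\). Then \(\mathbb P_*(U_K)\to0\) as \(K\to\infty\).
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
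Part (a) follows from the stationarity of \(\mu\), the bound \(J_n\ge\len(S)\) and \eqref{eq:fast}.

For (b), note that the indices \(i\) with \(W_i\) nonempty have distinct values of \(J_i\). So the number of shifts at which the event occurs is at most the number of occurrences of \(w\) in \(V\). Under \(\nu\), the frequency of \(w\) concentrates exponentially at \(\nu(w)\). By \eqref{eq:indep}, the expected number of occurrences is therefore \(Bn\nu(w)+o(n)\). Now apply \eqref{eq:limit}.

For (c), fix \(\gamma\in(0,1)\) and put \(N=\lceil\gamma n/K\rceil\). Suppose that \(U_K(i)\) occurs for at least \(\gamma n\) shifts. Then it occurs for \(N\) shifts that are congruent modulo \(K\). These give \(N\) disjoint blocks of \(K\) texts and \(N\) disjoint substrings of \(V\) of length \(\lfloor(v+\epsilon)K\rfloor+1\), paired in order. Each substring is a subsequence of every \(u\) with the same text lengths as its block.

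The existence of such blocks and substrings is an event about \((L^n,V)\). It implies that each substring is a subsequence of its own block. If \(T^n\sim\mu\) and \(V\sim\nu\) were independent, then by \eqref{eq:speed} its probability would be at most
\begin{equation}
\binom nN\binom{Bn}N\big(C^2q^{-cK}\big)^N\le\Big(\frac{e^2BK^2C^2}{\gamma^2}\,q^{-cK}\Big)^N .
\end{equation}
For each large \(K\) this is exponentially small in \(n\), so the true probability is \(o(1)\). Hence \(\mathbb P_*(U_K)\le\gamma\) for all large \(K\).
\end{IEEEproof}

\subsection{A Bounded Change Can Derail the Scan}

Given \(\epsilon>0\), \(u\in\mathcal{T}^K\) and \(M\ge K\), define the events
\begin{align}
F_M&=\{\len(W_{1-M}\cdots W_0)\ge(v+2\epsilon)M\},\\
A_M&=F_M\cap\{J_M\le(v+\epsilon)M\},\\
A'_M&=F_M\cap\{u\text{ fits}\}\cap\{J_M>(v+\epsilon)M\}\notag\\
&\quad\cap\{a(uT_{K+1}^M,W_1\cdots W_M)\le(v+\epsilon)M\}.
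\end{align}
On \(A_M\), a fast scan slows down by itself at time \(0\). On \(A'_M\), it slows down if \(u\) is written over \(T_1^K\).

\begin{lemma}\label{lem:derail}
There exist \(\epsilon,\alpha>0\), \(K\ge1\) and \(u\in\mathcal{T}^K\) such that \(\mathbb P_*(A_M)\to0\), while \(\mathbb P_*(A'_M)\ge\alpha\) for infinitely many \(M\).
\end{lemma}

\begin{IEEEproof}
By Birkhoff's theorem, the forward and backward averages of \(\len(W_i)\) converge almost surely to the same limit \(\sigma\). This limit is the conditional expectation of \(\len(W_0)\) given the invariant events. It follows that \(\mathbb P_*(A_M)\to0\) for every \(\epsilon>0\).

By Lemma~\ref{lem:limit}(a), we can choose \(\epsilon\in(0,1)\) with \(\mathbb P_*(\sigma>v+2\epsilon)>0\). Since
\[
\E_*[\len(W_0);\,\sigma>v+2\epsilon]=\E_*[\sigma;\,\sigma>v+2\epsilon]>0,
\]
the event \(\Omega=\{\sigma>v+2\epsilon,\ W_0\text{ nonempty}\}\) has positive probability.

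Put \(\eta=\epsilon/B\) and define times
\begin{equation}
k_1=\lceil1/\eta\rceil,\quad \Delta_j=\lfloor\eta k_j\rfloor,\quad k_{j+1}=k_j+\Delta_j .
\end{equation}
Then \(\eta k_j/2\le\Delta_j\le k_j\), so the \(k_j\) grow geometrically. Let \(E_j\) be the event that \(W_0\) is nonempty and some contiguous substring \(w\) of \(W_1\cdots W_{k_j}\) of length \(B\Delta_j\) satisfies
\begin{equation}
a\big(T_{k_j+1}^{k_{j+1}},w\big)>(v+\epsilon)\Delta_j .
\end{equation}

We claim that almost surely only finitely many \(E_j\) occur. The event \(E_j\) depends on \((W_0,\dots,W_{k_j})\) and \(T_{k_j+1}^{k_{j+1}}\). Consider the product of the laws of these two vectors. By Lemma~\ref{lem:limit}(b), \eqref{eq:speed} and a union bound over the position of \(w\), it gives \(E_j\) probability at most \(B^2k_jq^{-c\Delta_j}\le q^{-c\eta k_j/4}\) for large \(j\).

Let \(\iota(k)=I(Z_{1-k}^0;Z_1^k)\), which is non-decreasing in \(k\). By stationarity, the mutual information between the two vectors is at most \(\iota(k_j+1)\). So \eqref{eq:transfer} gives, for large \(j\),
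\begin{equation}\label{eq:Ej}
\mathbb P_*(E_j)\le\frac{4}{c\eta}\cdot\frac{\iota(k_j+1)+1}{k_j}.
\end{equation}
With \(H_k=H(Z_1^k)\) we have \(\iota(k)=2H_k-H_{2k}\). Hence
\begin{equation}\label{eq:telescope}
\sum_{m\ge0}\frac{\iota(2^m)}{2^{m+1}}=\sum_{m\ge0}\Big(\frac{H_{2^m}}{2^m}-\frac{H_{2^{m+1}}}{2^{m+1}}\Big)\le H_1<\infty .
\end{equation}
Each interval \([2^{m-1},2^m)\) contains a bounded number of the \(k_j\), and these satisfy \(\iota(k_j+1)/k_j\le\iota(2^m)/2^{m-1}\). Thus \eqref{eq:Ej} is summable by \eqref{eq:telescope}, and the Borel--Cantelli lemma proves the claim.

Let \(\Omega_{j_0}\) be the part of \(\Omega\) on which, for every \(j\ge j_0\), the event \(E_j\) fails, \(F_{k_j}\) holds and \(J_{k_j}\ge(v+2\epsilon)k_j\). Then \(\mathbb P_*(\Omega_{j_0})\to\mathbb P_*(\Omega)>0\). By Lemma~\ref{lem:limit}(c), we can fix \(j_0\) and \(K=k_{j_0}\) so that \(\Omega_{j_0}\setminus U_K\) has positive probability. Since \(\mathcal{T}^K\) is finite, there is a fixed \(u\) for which
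\[
\Omega'=\Omega_{j_0}\cap\{u\text{ fits},\ a(u,W_1\cdots W_K)\le(v+\epsilon)K\}
\]
has probability \(\alpha>0\).

On \(\Omega'\), let \(X=W_1W_2\cdots\) and \(J'_k=a(uT_{K+1}^k,X)\). We show by induction that
\begin{equation}\label{eq:slow}
J'_{k_j}\le(v+\epsilon)k_j\quad\text{for all }j\ge j_0 .
\end{equation}
For \(j=j_0\), the scan of \(u\) stops before the end of \(W_1\cdots W_K\), so \(J'_K=a(u,W_1\cdots W_K)\le(v+\epsilon)K\). If \eqref{eq:slow} holds at \(j\), then
\[
J'_{k_j}+B\Delta_j\le(v+2\epsilon)k_j\le J_{k_j}.
\]
The next \(B\Delta_j\) letters of \(X\) therefore lie inside \(W_1\cdots W_{k_j}\), and the next \(\Delta_j\) texts cannot match more letters than these. Since \(E_j\) fails, \eqref{eq:cocycle} gives \(J'_{k_{j+1}}-J'_{k_j}\le(v+\epsilon)\Delta_j\). This proves \eqref{eq:slow}. Consequently \(\Omega'\subset A'_{k_j}\) for all \(j\ge j_0\).
\end{IEEEproof}

\subsection{Derailing Contradicts Stability}

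The last step is a local modification argument, in the spirit of the finite-energy method of percolation theory \cite{burton}. Take \(\epsilon,\alpha,K,u\) from Lemma~\ref{lem:derail}. First choose an integer \(G\) with
\begin{equation}\label{eq:G}
\tfrac\alpha2\log G>1+K\log|\mathcal{T}|+c_0K .
\end{equation}
Then choose \(M\ge K\) with \(\mathbb P_*(A'_M)-G\,\mathbb P_*(A_M)\ge3\alpha/4\).

Return to documents of \(n\) texts, with \(n\) in the chosen subsequence. For \(M\le i\le n-M\), put
\begin{equation}
\xi_i=\Pr(A'_M(i))-G\Pr(A_M(i)).
\end{equation}
By \eqref{eq:limit}, the average of the \(\xi_i\) is at least \(3\alpha/4-o(1)\). The same holds within some residue class modulo \(M\), whose members we call \emph{sites}. Group the sites into \(N=n/(GM)+\mathcal{O}(1)\) \emph{frames} of \(G\) consecutive sites, discarding fewer than \(G\) at the end. For large \(n\), the average of \(\xi_i\) over the remaining sites is at least \(\alpha/2\).

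In each frame \(f\), choose a site \(\Theta_f\) uniformly and independently of everything else. Let \(O_f=T_{\Theta_f+1}^{\Theta_f+K}\), and overwrite these texts by \(u\) if they have the same lengths as the texts of \(u\). The resulting document \(\tilde T^n\) has text lengths \(L^n\) and differs from \(T^n\) in at most \(KN\) texts.

Say that a document \(t\) \emph{raises an alarm} at site \(i\) if
\begin{align*}
a(t^i,V)-a(t^{i-M},V)&\ge(v+2\epsilon)M\quad\text{and}\\
a(t^{i+M},V)-a(t^i,V)&\le(v+\epsilon)M .
\end{align*}
We estimate \(\Theta_f\) from \(\tilde T^n\), \(V\) and \((\Theta_{f'},O_{f'})_{f'<f}\) as follows. Undo the changes in the earlier frames. Then output the first site of frame \(f\) at which the resulting document raises an alarm, or any site if there is none.

This document agrees with \(T^n\) through text \(\Theta_f\). So at a site \(i<\Theta_f\), which satisfies \(i+M\le\Theta_f\), it raises an alarm exactly when \(A_M(i)\) occurs. At \(i=\Theta_f\) it raises an alarm whenever \(A'_M(i)\) occurs. Indeed, its next \(M\) texts are then \(uT_{i+K+1}^{i+M}\), and their scan stops after at most \((v+\epsilon)M\) letters, before the end of \(W_{i+1}\cdots W_{i+M}\). The estimate is therefore correct with probability
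\begin{equation}
p_f\ge\frac1G\sum_{i\in f}\Pr(A'_M(i))-\sum_{i\in f}\Pr(A_M(i))=\frac1G\sum_{i\in f}\xi_i .
\end{equation}
In particular, \(\sum_fp_f\ge N\alpha/2\).

By Fano's inequality, the entropy of \(\Theta_f\) given the data used to estimate it is at most \(1+(1-p_f)\log G\). Each \(O_f\) has entropy at most \(K\log|\mathcal{T}|\). Since \((\tilde T^n,\Theta^N,O^N)\) determines \((T^n,\Theta^N)\), the chain rule gives
\begin{align}
&H(T^n|V,L^n)+N\log G=H(T^n,\Theta^N|V,L^n)\notag\\
&\quad\le H(\tilde T^n|V,L^n)\notag\\
&\qquad+N\big(1+(1-\tfrac\alpha2)\log G+K\log|\mathcal{T}|\big).
\end{align}
Lemma~\ref{lem:stable} with \(m=KN\) now yields
\begin{equation}
N\big(\tfrac\alpha2\log G-1-K\log|\mathcal{T}|-c_0K\big)\le o(n).
\end{equation}
Since \(N\) grows linearly in \(n\), this contradicts \eqref{eq:G} and proves the theorem. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:program}}\label{app:program}

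The two coding arguments adapt those of \cite{cuff}. The additional difficulty is that the reader does not see the block boundaries in the summary.

\subsection{Lower Bound}

Take an extractive sequence that achieves \((R,D)\). Append fewer than \(k\) independent texts, with arbitrary fixed readings, to obtain \(m\) blocks \(T_{(1)},\dots,T_{(m)}\) of \(k\) texts each. Split the summary as \(S=W_1\cdots W_m\) with \(W_j\preceq T_{(j)}\). The readings are a function of \((W^m,L^{mk})\), and the blocks are independent. Hence
\begin{align}
\sum_jH(W_j|L_{(j)})&\ge H(W^m|L^{mk})\notag\\
&\ge I(T^{mk};W^m,Y^{mk}|L^{mk})\notag\\
&\ge\sum_jI(T_{(j)};W_j,Y_{(j)}|L_{(j)}).
\end{align}
By convexity, the average of the \(m\) kernels \(p_{W_j,Y_{(j)}|T_{(j)}}\) satisfies the information constraint in \eqref{eq:program}. Any limit point of these averages as \(n\to\infty\) is feasible and has objective value at most \(R\). Thus \(R_k(D)\le R_E(D)\).

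\subsection{Upper Bound}

The choice \(W=T^k\), with the best reading of each text, is feasible at \(D_{\min}\). So \(R_k\) is a convex function from \([D_{\min},\infty)\) to \([0,1]\).

Fix an optimal kernel for some \(D'\ge D_{\min}\), and write \(I\le H\) for the two sides of its information constraint. For each length vector \(l\) of \(mk\) texts, draw a list of \(\lceil q^{m(I+1/3)}\rceil\) independent entries \((w^m,y^{mk})\) from \(\prod_jp(w_j,y_{(j)}|l_{(j)})\). The exponent of the list size exceeds \(I\). By the covering lemma \cite[Lemma~3.3]{elgamal}, with probability tending to \(1\) the list for \(L^{mk}\) contains an entry that is jointly typical with \(T^{mk}\). Here this means that each triple \((t^k,w,y^k)\) has empirical frequency within a factor \(1\pm\epsilon\) of its probability. In particular, \(w_j\preceq T_{(j)}\) for every \(j\).

For small \(\epsilon\), a sequence \(w^m\) that is jointly typical with \(l\) has probability at most \(q^{-m(H-1/3)}\) in each draw. Its expected number of appearances in the list for \(l\) is thus at most \(2q^{2m/3}\). By the Chernoff bound, it appears more than \(q^m\) times with doubly exponentially small probability. We can therefore fix lists that have the covering property and in which no such \(w^m\) appears more than \(q^m\) times.

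The summarizer outputs the concatenation \(w_1\cdots w_m\) from a jointly typical entry. To identify the entry, the reader also needs the lengths \(\len(w_j)\) and an index among at most \(q^m\) entries. This message has at most \(q^{m(1+\log(Bk+1))}\) values. Apply Lemma~\ref{lem:label} with uniform \(\nu\), \(\kappa=v/2\) and \(r'=v/4\). With probability tending to \(1\), the message is the label of a subsequence of the next
\begin{equation}
n'=\big\lceil4m(1+\log(Bk+1))/v\big\rceil
\end{equation}
texts. This subsequence has a fixed length, so the reader can split it from the end of the summary. These \(n'\) texts, and the \(\mathcal{O}(1)\) texts left over for a general document length, receive arbitrary readings. If any step fails, the summary is empty.

Letting \(m\to\infty\) and \(\epsilon\to0\) gives \(R_E(D'+\eta_k)\le R_k(D')+\eta_k\), where \(\eta_k=\mathcal{O}(\log k/k)\) does not depend on \(D'\). For large \(k\), take \(D'=D-\eta_k\). Convexity of \(R_k\) then gives
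\begin{equation}
R_E(D)\le R_k(D)+\frac{\eta_k}{D-D_{\min}}+\eta_k ,
\end{equation}
which completes the proof. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

For the first claim, Theorem~\ref{thm:program} gives \(R_1(D)\le R\). In an optimal kernel for \(k=1\), the string \(W\) is either empty or equal to \(T\). So \(\chi=\len(W)\) is a bit with mean at most \(R\), and the information constraint reads
\begin{equation}
I(T;Y|W)\le H(W|T)=H(\chi|T).
\end{equation}
Let \(Y'=Y\) if \(\chi=0\), and let \(Y'\) be a fixed reading otherwise. Then \(\E[d(T,Y')]\le D+d_{\max}R\). Both \(I(T;Y'|\chi)\) and \(I(T;Y|W)\) equal \(\Pr(\chi=0)\,I(T;Y|\chi=0)\). Hence
\begin{align}
R_S(D+d_{\max}R)&\le I(T;\chi)+I(T;Y'|\chi)\notag\\
&\le H(\chi)\le H_b(R).
\end{align}

For the second claim, choose an integer \(b\) and then \(\gamma>0\) such that
\begin{equation}
\frac1b\log\binom b{\lfloor Rb\rfloor}>\sqrt\theta\,H_b(R),\qquad 1-\binom b2\gamma>\sqrt\theta .
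\end{equation}
These conditions do not depend on the base of the logarithm, so \(b\) and \(\gamma\) depend only on \(R\) and \(\theta\). Cut the document into cells of \(b\) letters. With probability tending to \(1\), at least \(\sqrt\theta\,n/b\) cells contain no repeated letter. Keeping \(\lfloor Rb\rfloor\) letters from every cell then yields at least \(q^{nr''}\) distinct subsequences of length at most \(Rn\), for a constant \(r''>\theta H_b(R)\ge R_S(D)\).

Take \(r'\) with \(R_S(D)<r'<r''\). Random labeling, as in the proof of Lemma~\ref{lem:label}, places all \(\lceil q^{nr'}\rceil\) labels on these subsequences with probability tending to \(1\). Sending the index of a source code as the label achieves \((R,D)\). \hfill\IEEEQED

\end{document}
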